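# Solvability of Quadratic Equations with Quasi-Toeplitz Coefficients and Generic Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{CQT}$ be the Banach algebra of semi-infinite matrices $T(f)+E$, where $T(f)$ is the Toeplitz matrix with symbol $f(z)=\sum f_kz^k$, $\sum|kf_k|<\infty$, and the correction $E$ has absolutely summable entries. The symbol of a solution of $AX^2+BX+C=0$ in $\mathcal{CQT}$ is a root of the scalar equation $a(z)x^2+b(z)x+c(z)=0$. We ask when, conversely, a scalar root lifts to a matrix solution, keeping the symbols fixed and letting the corrections vary. For $A=I$ and analytic symbols we prove a dichotomy. If the set of all scalar roots for $|z|=1$ is disconnected, the equation is solvable for an open dense set of corrections; otherwise it is solvable only for a meagre set. For general coefficients we give a winding number criterion for a prescribed root to lift for an open dense set of corrections. The criterion is necessary and sufficient when the two root curves have no stationary points. As an application, we determine all lifts of the minimal root for stable two-node Jackson networks with nonzero level drift.

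## 1. Introduction

Quasi-Toeplitz matrices, that is, semi-infinite Toeplitz matrices modified by a decaying correction, arise in the study of random walks in the quarter plane. Bini, Massei and Meini [3] introduced the Banach algebra $\mathcal{CQT}$ of such matrices in order to solve the equation

$$AX^2+BX+C=0,\qquad A,B,C\in\mathcal{CQT}. \tag{1}$$

For a Quasi-Birth-and-Death (QBD) process, the solution of interest is the minimal nonnegative one, $G$. Taking symbols in (1) gives

$$a(z)x^2+b(z)x+c(z)=0,\qquad |z|=1. \tag{2}$$

It is observed in [3] that, when the roots of (2) are separated by the unit circle, the symbols generated by Cyclic Reduction converge to the smaller root $g$. Whether $G\in\mathcal{CQT}$ is left open there. Later papers give conditions for $G$ to be quasi-Toeplitz, in various algebras, and show that a stochastic $G$ is not quasi-Toeplitz when $g(1)<1$ [4, 5, 6, 7].

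These results concern one distinguished solution of a stochastic equation. In this work we ask a more basic question: *given a root $g$ of (2), does (1) have any solution in $\mathcal{CQT}$ with symbol $g$?* We call such a solution a *lift* of $g$. In applications the symbols describe the interior of a model and the corrections describe its boundary, so we fix the symbols and let the corrections vary.

The answer depends on the closed curves traced by $g$ and by the other root $h$, and on the winding numbers $\alpha,\beta$ of each curve around the other (Theorem 5.1).

- If the curves meet, or if $\alpha<0$, or if $\beta>0$, then $g$ lifts only for a meagre set of corrections.
- If the curves are disjoint and $\alpha\ge0\ge\beta$, with $\alpha,\beta$ not both zero, then $g$ lifts for an open dense set of corrections.
- If the curves are disjoint and $\alpha=\beta=0$, then $g$ lifts for an open dense set provided that its curve winds negatively around some point and the other curve winds positively around some point. When the curves have no stationary points and this condition fails, there is an open set of corrections with no lift.

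The last case is the setting of Cyclic Reduction. The obstruction there is an integer, the winding number of a Fredholm determinant, which depends on the corrections. For monic equations with analytic symbols, the obstructions for the two roots complement each other. As a result, the generic equation is solvable exactly when the set of scalar roots is disconnected (Theorem 5.2).

The correspondence between solutions and invariant graph subspaces of the companion matrix is classical [12, 15, 16], and we rely on it. For finite matrices it gives solvability for generic coefficients. Factorization of operator polynomials, and its behaviour under perturbations of small operator norm, is treated by Rodman [16]; such perturbations may change the symbols, while ours may not. The sign conditions on $\alpha,\beta$ mirror the Davis–Rosenthal criterion for surjectivity of a Sylvester operator [10]. Our integer is an analogue of the index of quarter-plane Wiener–Hopf operators [9]. We are not aware of earlier work on generic lifting in $\mathcal{CQT}$.

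Section 2 collects notation and auxiliary facts. Section 3 gives the obstructions valid for almost all corrections, and Section 4 treats the remaining cases. The main theorems are in Section 5. Section 6 concerns QBD processes, and Section 7 concludes.

## 2. Notation and preliminaries

Let $\mathbb T$ be the unit circle, $\mathcal W$ the Wiener algebra with norm $\|f\|_{\mathcal W}=\sum|f_k|$, and $\mathcal W_1=\{f\in\mathcal W:f'\in\mathcal W\}$. Put $T(f)=(f_{j-i})_{i,j\ge1}$, $U=T(z)$ and $Z=T(z^{-1})$, so that $UZ=I$. Let $\mathcal F$ be the space of matrices with $\|E\|_{\mathcal F}=\sum|e_{ij}|<\infty$.

By [3], $\mathcal{CQT}=T(\mathcal W_1)\oplus\mathcal F$ is a Banach algebra, and the symbol map is a homomorphism with kernel $\mathcal F$. We write $\mathcal{CQT}_n$ for the $n\times n$ block matrices over it. Matrices act on $\ell^1$. Null vectors and eigenvectors, left or right, are nonzero vectors **of $\ell^1$**. Elements of $\mathcal F$ are of trace class on $\ell^2$, so traces and Fredholm determinants are available.

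We use standard Fredholm theory [11] and the following classical facts [8]. If $\det m\neq0$ on $\mathbb T$, then $T(m)$ is Fredholm of index $\operatorname{wind}\det m$; the sign is such that $\operatorname{ind}U=1$. A scalar $T(m)$ of index zero is invertible.

**Lemma 2.1.** *Let $M\in\mathcal{CQT}_n$ have symbol $m$, with $\det m\ne0$ on $\mathbb T$. If $y\in\ell^\infty$ and $y^TM=0$, then $y\in\ell^1$. If $M$ is invertible, then $M^{-1}\in\mathcal{CQT}_n$. If $M$ has index zero, then $M+E$ is invertible for arbitrarily small finite rank $E$ with blocks in $\mathcal F$.*

*Proof.* Write $MT(m^{-1})=I-E_0$, where $E_0$ has blocks in $\mathcal F$. Then $y^T=y^TE_0$ and $M^{-1}=T(m^{-1})+M^{-1}E_0$, which proves the first two claims. For the last, let $E$ have as its range a complement of $\operatorname{ran}M$ and be injective on $\ker M$. This can be done with finitely supported functionals. ∎

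The next lemma is a version of the index formula for a pair of projections [1].

**Lemma 2.2.** *If $\Theta,\Theta_0\in\mathcal{CQT}_2$ are idempotents with the same symbol, then $\Theta_0:\operatorname{ran}\Theta\to\operatorname{ran}\Theta_0$ is Fredholm of index $\operatorname{tr}(\Theta-\Theta_0)$.*

*Proof.* The map $\Theta$ is a parametrix. Vectors in the kernel satisfy $v=(\Theta-\Theta_0)v$, and similarly for the cokernel, so the index is the same on $\ell^1$ and on $\ell^2$. By the trace formula for the index, it equals
$$\operatorname{tr}(\Theta-\Theta\Theta_0\Theta)-\operatorname{tr}(\Theta_0-\Theta_0\Theta\Theta_0)=\operatorname{tr}\big((\Theta+\Theta_0)(\Theta-\Theta_0)\big)=\operatorname{tr}(\Theta-\Theta_0).\qquad∎$$

Choose integers $m_k$, $k\geq1$, such that the intervals $[m_k-4^k,m_k+4^k]$ are disjoint and lie in $[1,\infty)$. For $\zeta\in\mathbb T$ put
$$\phi_k(j)=\max(0,\,1-4^{-k}|j-m_k|),\qquad v_k(\zeta)=(\zeta^j\phi_k(j))_{j\ge1}.$$
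Since the supports are disjoint, $\sum_k\|Ev_k(\zeta)\|_1\le\|E\|_{\mathcal F}$. The same holds for multiplication on the left.

**Lemma 2.3.** *Let $f\in\mathcal W_1$ and $f(\zeta)=0$. Let $s_k=T(f)v_k(\zeta)$, or $s_k^T=v_k(\bar\zeta)^TT(f)$. Then $\|s_k\|_\infty\le4^{-k}\|f'\|_{\mathcal W}$ and $\|s_k\|_1\le2\|f'\|_{\mathcal W}$. If also $f'(\zeta)=0$, then $\|s_k\|_1\to0$.*

*Proof.* In the first case the $i$th entry of $s_k$ is $\zeta^i\sum_lf_l\zeta^l(\phi_k(i+l)-\phi_k(i))$. The bounds follow because $\phi_k$ has slope at most $4^{-k}$ and total variation 2. For the last claim, the $\ell^1$ bound allows us to replace $f$ by a Laurent polynomial with a double zero at $\zeta$. Then $s_k$ is a fixed combination of second differences of $\phi_k$, and has norm $O(4^{-k})$. The second case follows by transposition. ∎

Now fix $a,b,c\in\mathcal W_1$ and put $p(z,x)=a(z)x^2+b(z)x+c(z)$. Let $\mathcal E$ be the set of polynomials $P(x)=Ax^2+Bx+C$ with these symbols. It is a complete affine space modelled on $\mathcal F^3$, and we identify $P$ with equation (1). We call a set *large* if it contains an open dense set. A continuous open surjection maps large sets to large sets, and its preimages of large (meagre) sets are large (meagre).

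A *root* is a function $g\in\mathcal W_1$ with $p(z,g(z))=0$. Let $\mathcal L(g)\subset\mathcal E$ be the set of equations in which $g$ has a lift. We have
$$p(z,x)=q(z,x)(x-g(z)),\qquad q(z,x)=a(z)x+w(z),\quad w=b+ag,$$
and the other root is $h=-w/a$, possibly infinite. Every lift $X$ gives a factorization

$$P(x)=Q(x)(x-X),\qquad Q(x)=Ax+AX+B, \tag{3}$$

where $Q(x)$ has symbol $q(\cdot,x)$. We set $q(\cdot,\infty)=a$ and $P(\infty)=Q(\infty)=A$.

**Definition 2.4.** The *root curves* are $\Gamma_g=g(\mathbb T)$ and
$$\Gamma_h=\{x\in\mathbb C\cup\{\infty\}:\ q(z,x)=0\text{ for some }z\in\mathbb T\}.$$
On their respective complements define the locally constant functions
$$i_g(x)=\operatorname{wind}(x-g),\quad i_g(\infty)=0,\qquad i_h(x)=\operatorname{wind}q(\cdot,x).$$
If the curves are disjoint, $\alpha$ is the value of $i_h$ on $\Gamma_g$, and $\beta$ is the value of $i_g$ on $\Gamma_h$. The *stationary points* of $g$ and $h$ are the zeros on $\mathbb T$ of $g'$ and of $a'w-aw'$, respectively.

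## 3. Obstructions to lifting

**Lemma 3.1.** *Fix $x_0\in\Gamma_g\cup\Gamma_h$. The set of $P\in\mathcal E$ such that $P(x_0)$ has a left or right null vector is meagre.*

*Proof.* Write $P(x_0)=T(f)+E$, where $f(\zeta)=0$ for some $\zeta\in\mathbb T$, and put $v_k=v_k(\zeta)$. It suffices to work with $E$. For $j,n\ge1$ the set
$$\mathcal O_{j,n}=\{E\in\mathcal F:\ \|2^kEv_k-e_j\|_1<1/n\text{ for some }k\ge n\}$$
is open. It is dense, since it contains $E_0+2^{-k}\zeta^{-m_k}e_je_{m_k}^T$ for every finitely supported $E_0$ and all large $k$.

Let $E$ belong to all these sets, and let $y\in\ell^1$ satisfy $y^TP(x_0)=0$. Lemma 2.3 gives $|y^TEv_k|\le4^{-k}\|y\|_1\|f'\|_{\mathcal W}$. Hence
$$|y_j|\le\|y\|_\infty/n+2^{-n}\|y\|_1\|f'\|_{\mathcal W}\quad\text{for all }j,n,$$
and $y=0$. Right null vectors are treated by transposition. ∎

**Proposition 3.2.** *If the root curves meet, or if they are disjoint and $\alpha<0$ or $\beta>0$, then $\mathcal L(g)$ is meagre.*

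*Proof.* Suppose that $x_0=g(\zeta)$ and $q(\omega,x_0)=0$, with $\zeta,\omega\in\mathbb T$. Put
$$\rho_k(P)=v_k(\bar\omega)^TP(x_0)v_k(\zeta).$$
Let $X$ be a lift. By Lemma 2.3, each of the vectors $v_k(\bar\omega)^TQ(x_0)$ and $(x_0-X)v_k(\zeta)$ is a sum of two terms. The first is bounded in $\ell^1$ and is $O(4^{-k})$ in $\ell^\infty$. The second comes from the correction, and its $\ell^1$ norms are summable in $k$.

By (3), $|\rho_k(P)|\le O(4^{-k})+\epsilon_k\epsilon_k'$ with $\sum\epsilon_k$ and $\sum\epsilon'_k$ finite. The Cauchy–Schwarz inequality gives

$$\sum_k|\rho_k(P)|^{1/2}<\infty. \tag{4}$$

For each $n$, the set where this sum is at most $n$ is closed. It has empty interior, because adding $\epsilon\sum_kk^{-2}e_{m_k}e_{m_k}^T$ to $C$ changes $\rho_k$ by a number of modulus $\epsilon k^{-2}$, which destroys (4). Hence $\mathcal L(g)$ is meagre.

If $\alpha<0$, fix $x_0\in\Gamma_g$. For any lift, $Q(x_0)$ has negative index and therefore a left null vector. By (3), so has $P(x_0)$. If $\beta>0$, fix $x_0\in\Gamma_h$; it is finite because $i_g(\infty)=0$. Then $x_0-X$ has positive index, so $P(x_0)$ has a right null vector. In both cases Lemma 3.1 applies. ∎

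**Remark 3.3.** The first part of the proof perturbs only $C$, and (4) depends only on $x_0,\zeta,\omega$. The sum in (4) is bounded in terms of the norms of $A,B,X$. Thus, when the curves meet, the equations with a lift of norm at most $n$ form a nowhere dense set. In particular, lifts cannot be chosen locally bounded even for finitely supported corrections.

## 4. Equations with disjoint root curves

In this section $\Gamma_g\cap\Gamma_h=\emptyset$. A *contour* is a smooth Jordan curve $\Gamma\subset\mathbb C$ separating these two continua. It divides the sphere into domains $D_g\supset\Gamma_g$ and $D_h\supset\Gamma_h$, and we orient it as the boundary of $D_g$. We have $i_h=\alpha$ on $\overline{D_g}$ and $i_g=\beta$ on $\overline{D_h}$. Hence $P(x)$ has index $\alpha+\beta$ on $\Gamma$.

For example, suppose that for every $z$ one root lies inside the circle $|x|=r$ and the other outside, and let $g$ be the inner root. Then $\beta=0$ and $\alpha=\operatorname{wind}w$. Since $b=w(1+g/h)$, we get $\alpha=\operatorname{wind}b$. So $\alpha=0$ exactly when $T(b)$ is invertible, as the first step of Cyclic Reduction requires of the Toeplitz part.

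**In Sections 4.1–4.4 we assume $\alpha=\beta=0$.**

### 4.1. The index of an equation

Put $Q_0(x)=T(q(\cdot,x))$ and $P_0(x)=Q_0(x)(x-T(g))$, so that $P_0\in\mathcal E$. The first factor is invertible on $\overline{D_g}$ and the second on $\overline{D_h}\cap\mathbb C$. If $P$ is invertible on $\Gamma$, define
$$\nu_\Gamma(P)=\operatorname{wind}_{x\in\Gamma}\det\big(P(x)P_0(x)^{-1}\big),$$
and let $\mathcal E_n(\Gamma)$ be the open set where $\nu_\Gamma=n$.

The union of these sets over all $n$ and $\Gamma$ is dense in $\mathcal E$. Indeed, a small perturbation makes $P$ invertible at one point of a thin annulus around a contour. By the analytic Fredholm theorem the singular points in the annulus are then discrete, and another contour avoids them.

**Lemma 4.1.** *Let $P\in\mathcal E_n(\Gamma)$ have a lift $X$. Then $n=d_g-d_h$, where $d_g$ counts the points of $D_g$ at which $Q(x)$ is singular, and $d_h$ counts the eigenvalues of $X$ in $D_h$, both with multiplicity. In particular, if $n>0$, then $P(x)$ has a left null vector at some $x\in D_g$. If $n<0$, it has a right null vector at some finite $x\in D_h$.*

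*Proof.* By (3),
$$\det(PP_0^{-1})=\det(Q_0^{-1}Q)\,\det\big((x-X)(x-T(g))^{-1}\big).$$
The first factor is holomorphic on $\overline{D_g}$. The second is holomorphic on $\overline{D_h}$, and it tends to 1 as $x\to\infty$. Apply the argument principle to each, and then use (3) again. ∎

**Example 4.2.** Let $P(x)=xI-U+(x^2-x)e_1e_1^T$. The scalar equation is $x=z$. For $|x|>1$ we have $\det(PP_0^{-1})=x$, so the index is 1. Moreover,
$$y^TP(x)=(x^2y_1,\ xy_2-y_1,\ xy_3-y_2,\ \dots).$$
Solving backwards for $|x|\le1$ and forwards for $|x|\ge1$ gives $\|y^TP(x)\|_1\ge\|y\|_\infty$ for $y\in\ell^1$.

Perturb the three corrections by a total $\mathcal F$-norm $\delta<1$, and take $r>1$ with $r^2\delta<1$. No left null vector appears for $|x|\le r$, so the index on $|x|=r$ stays equal to 1. By Lemma 4.1, none of the perturbed equations has a solution in $\mathcal{CQT}$.

### 4.2. Lifts for monic equations

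In Sections 4.2 and 4.3 we take $A=I$. Let $\mathcal M$ be the space of monic equations with the given symbols, and put $\mathcal M_n(\Gamma)=\mathcal M\cap\mathcal E_n(\Gamma)$.

A matrix $X$ solves (1) if and only if its graph is invariant under the companion matrix $\begin{bmatrix}0&I\\-C&-B\end{bmatrix}$. Let $\mathcal K\subset\mathcal{CQT}_2$ be the set of all matrices with the same symbol as the companion matrix, and put $J=[\,I\ \ 0\,]$. If $K\in\mathcal K$ and its block $K_{12}$ is invertible, then

$$S_KKS_K^{-1},\qquad S_K=\begin{bmatrix}I&0\\K_{11}&K_{12}\end{bmatrix}, \tag{5}$$

is the companion matrix of an element of $\mathcal M$. The matrix $S_K$ has symbol $I$ and satisfies $JS_K=J$. It is close to $I$ when $K$ is close to a companion matrix.

If the spectrum of $K\in\mathcal K$ misses $\Gamma$, let $\Pi(K)\in\mathcal{CQT}_2$ be its Riesz idempotent for $D_g$. Its symbol $\pi$ is the projection onto $(1,g)^T$ along $(1,h)^T$. Let $K_0$ be the companion matrix of $P_0$, and put $\Pi_0=\Pi(K_0)$. Conjugation by $\begin{bmatrix}I&0\\T(g)&I\end{bmatrix}$ turns $K_0$ into $\begin{bmatrix}T(g)&I\\0&T(h)\end{bmatrix}$. Hence $\operatorname{ran}\Pi_0$ is the graph of $T(g)$.

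**Lemma 4.3.** *Let $\Theta\in\mathcal{CQT}_2$ be an idempotent with symbol $\pi$.*

1. *The map $J:\operatorname{ran}\Theta\to\ell^1$ is Fredholm of index $\iota(\Theta)=\operatorname{tr}(\Theta-\Pi_0)$.*
2. *If this map is bijective, then $\operatorname{ran}\Theta$ is the graph of a matrix of $\mathcal{CQT}$ with symbol $g$.*
3. *If $K$ is the companion matrix of $P\in\mathcal M_n(\Gamma)$, then $\iota(\Pi(K))=n$.*

*Proof.* On $\operatorname{ran}\Theta$ the maps $J$ and $J\Pi_0$ differ by a compact operator, and $J$ is bijective on $\operatorname{ran}\Pi_0$. So Lemma 2.2 gives part 1.

For part 2, put $N=\Theta\begin{bmatrix}I\\T(g)\end{bmatrix}$. It has symbol $(1,g)^T$, so $JN=I-E$ with $E\in\mathcal F$. The inverse $R$ of $J|_{\operatorname{ran}\Theta}$ satisfies $R=N+RE$, and $RE$ has blocks in $\mathcal F$.

For part 3, we have
$$\operatorname{tr}(\Pi(K)-\Pi_0)=\frac1{2\pi\mathrm i}\int_\Gamma\operatorname{tr}\big[(x-K)^{-1}-(x-K_0)^{-1}\big]dx,$$
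which is the winding number of $\det((x-K)(x-K_0)^{-1})$. This determinant equals $\det(PP_0^{-1})$, because
$$(x-K)\begin{bmatrix}I&0\\xI&I\end{bmatrix}=\begin{bmatrix}0&-I\\P(x)&xI+B\end{bmatrix}.\qquad∎$$

A nonzero index must be compensated by removing or adding eigenvectors. The following conditions, which make sense for any leading coefficient, supply them.

- **(L)** Either $i_g$ takes a negative value, or $i_g\equiv0$ and $g$ has a stationary point.
- **(R)** Either $i_h$ takes a positive value, or $i_h\equiv0$ and $h$ has a stationary point.

Call an eigenpair of $K$ *persistent* if every matrix of $\mathcal K$ sufficiently close to $K$ has an eigenpair as close to it as we wish.

**Lemma 4.4.** *Under (L), every $K\in\mathcal K$ is a limit of matrices having any prescribed number of persistent left eigenpairs, with distinct eigenvalues in $D_g$. Under (R), the same holds for right eigenpairs, with eigenvalues in $D_h$ different from a prescribed point.*

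*Proof.* Suppose that $i_g<0$ at distinct points $x_1,\dots,x_n$. These points lie in $D_g$, so $x_j-K$ has negative index. In a given open neighbourhood of $K$, choose $K'$ minimizing $\sum_j\dim\ker(x_j-K')$. By upper semicontinuity, each of these dimensions is constant near $K'$. The nonzero left null spaces therefore vary continuously. The identity $y^T=y^TE_0$ in Lemma 2.1 shows that they do so in the $\ell^1$ norm.

Now suppose that $i_g\equiv0$ and $g'(\zeta)=0$. For $L=[\,T(h)\ \ {-I}\,]$, a computation with symbols gives $LK=T(g)L+E$, where $E$ has blocks in $\mathcal F$. The row $y^T=v_k(\bar\zeta)^TL$ has an entry $y_m$ of modulus 1. By Lemma 2.3, $\|y^T(g(\zeta)-K)\|_1$ is arbitrarily small for large $k$.

The curve $\Gamma_g$ has empty interior, so we may choose $x\in D_g\setminus\Gamma_g$ near $g(\zeta)$ with $\|y^T(x-K)\|_1$ still small. The matrix
$$K'=K+y_m^{-1}e_my^T(x-K)$$
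is close to $K$ and has the left eigenpair $(x,y)$. The restriction of $x-K'$ to the invariant hyperplane $\ker y^T$ has index zero. A further small finite rank perturbation, with range in this hyperplane, makes the restriction invertible. Then $x$ is a simple isolated eigenvalue, and so it is persistent. Repeating with smaller and smaller perturbations produces any number of distinct such eigenvalues.

The proof under (R) is the same on the other side. In the stationary case one uses the columns $\begin{bmatrix}I\\T(h)\end{bmatrix}v_k(\zeta)$. ∎

**Proposition 4.5.** *Suppose that $n=0$, or that $n>0$ and (L) holds, or that $n<0$ and (R) holds. Fix a finite $t_0\in D_h$. Then a large subset of $\mathcal M_n(\Gamma)$ consists of equations having a lift of which $t_0$ is not an eigenvalue.*

*Proof.* Start from the companion matrix of any $P\in\mathcal M_n(\Gamma)$. By Lemma 4.4, move to a nearby $K$ with $|n|$ persistent eigenpairs of the appropriate kind. Put $\Pi=\Pi(K)$; by continuity, $\iota(\Pi)=n$.

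If $n=0$, put $\Theta=\Pi$. If $n>0$, the left eigenvectors $y_j$ satisfy $y_j^T\Pi=y_j^T$. Choose $u_j\in\operatorname{ran}\Pi$ with $y_i^Tu_j=\delta_{ij}$, and put $\Theta=\Pi-\sum u_jy_j^T$. If $n<0$, the right eigenvectors $u_j$ satisfy $\Pi u_j=0$. Choose $y_j\in\ell^1$ with $y_j^T\Pi=0$ and $y_i^Tu_j=\delta_{ij}$, and put $\Theta=\Pi+\sum u_jy_j^T$.

In each case $\Theta$ is an idempotent with symbol $\pi$, and $\iota(\Theta)=0$. Its range $V$ is $K$-invariant, and $t_0$ is not an eigenvalue of $K|_V$.

We now make $V$ a graph. The kernel of $J|_V$ is a finite dimensional space of vectors $(0,f)$. Choose a finite rank $E\in\mathcal F$ whose range is a complement of $JV$ and which is injective on these vectors $f$. For $S=\begin{bmatrix}I&\epsilon E\\0&I\end{bmatrix}$ and $\epsilon\ne0$, the map $JS|_V$ is injective and of index zero, hence bijective. Take $\epsilon$ small and replace $K,\Theta$ by their conjugates under $S$. Conjugating once more as in (5), we may assume that $K$ is a companion matrix, still arbitrarily close to the original one.

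Conjugation preserves persistence. Hence, for every $K'$ near $K$, the construction gives an idempotent $\Theta'$ near $\Theta$, with $K'$-invariant range on which $t_0$ is not an eigenvalue. The matrix $\Theta'\Theta+(I-\Theta')(I-\Theta)$ is close to $I$ and maps $\operatorname{ran}\Theta$ onto $\operatorname{ran}\Theta'$. So $J$ is bijective on $\operatorname{ran}\Theta'$ too. By Lemma 4.3, every companion matrix near $K$ yields a lift as required. ∎

### 4.3. Open sets of monic equations without lifts

To show that (L) and (R) are needed, we require a bound which is uniform up to the root curve.

**Lemma 4.6.** *Let $f\in\mathcal W_1$, with $f'\ne0$ on $\mathbb T$ and $\operatorname{wind}(f-x)\ge0$ for all $x\notin f(\mathbb T)$. There is $\gamma>0$ such that*
$$\|y^T(T(f)-x)\|_1\ge\gamma\|y\|_\infty\qquad\text{for all }y\in\ell^1,\ x\in\mathbb C.$$

*Proof.* By continuity we may take $x\notin f(\mathbb T)$. Let $f-x=z^mu\ell$ be a Wiener–Hopf factorization, with $m\ge0$, $T(u)$ upper triangular and $T(\ell)$ lower triangular. Then $Z^mT(\ell^{-1})T(u^{-1})$ is a right inverse of $T(f)-x$. It suffices to bound the entries of $T(\ell^{-1})T(u^{-1})$ uniformly in $x$. By compactness, only sequences $x_n\to x_0\in f(\mathbb T)$ need attention.

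Let $\zeta_1,\dots,\zeta_r$ be the preimages of $x_0$. Let $\zeta_{jn}$ minimize $|f-x_n|$ on a small fixed arc around $\zeta_j$, so that $\zeta_{jn}\to\zeta_j$. Put
$$z_{jn}=\zeta_{jn}+\frac{x_n-f(\zeta_{jn})}{f'(\zeta_{jn})},\qquad \epsilon_{jn}(z)=\frac{z_{jn}-\zeta_{jn}}{z-z_{jn}}.$$
By minimality, $z_{jn}/\zeta_{jn}$ is real for large $n$. It differs from 1 and tends to 1, so $\|\epsilon_{jn}\|_{\mathcal W}=1$. Moreover, $\epsilon_{jn}\psi\to0$ in $\mathcal W$ whenever $\psi\in\mathcal W$ vanishes at $\zeta_j$. This is immediate for Laurent polynomials, and follows in general by density.

Since $f\in\mathcal W_1$, the quotient $f_\zeta(z)=(f(z)-f(\zeta))/(z-\zeta)$ belongs to $\mathcal W$ and depends continuously on $\zeta\in\mathbb T$. Therefore
$$\frac{f-x_n}{z-z_{jn}}=f_{\zeta_{jn}}+\epsilon_{jn}\big(f_{\zeta_{jn}}-f'(\zeta_{jn})\big)\longrightarrow f_{\zeta_j}\quad\text{in }\mathcal W.$$
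By partial fractions, $s_n=(f-x_n)/\prod_j(z-z_{jn})$ converges in $\mathcal W$ to $(f-x_0)/\prod_j(z-\zeta_j)$, which has no zeros on $\mathbb T$. Hence the normalized Wiener–Hopf factors of $s_n$ have inverses bounded in $\mathcal W$.

Multiplication by $T(\psi)$ increases the supremum of the entries by at most the factor $\|\psi\|_{\mathcal W}$. Using partial fractions again, we are left with the matrices
$$T\big((1-\lambda/z)^{-1}\big)\,T\big((1-z/\mu)^{-1}\big),\qquad|\lambda|<1<|\mu|,$$
where $\lambda,\mu$ are two different points $z_{jn}$; one factor may be absent. Their entries are geometric sums of modulus at most $2/|1-\lambda/\mu|$, or at most 1 if a factor is absent. This is bounded, since the $\zeta_j$ are distinct. ∎

**Proposition 4.7.** *Suppose that $g$ has no stationary point and $i_g\ge0$, or that $h$ has no stationary point and $i_h\le0$. Then $g$ has no lift on a nonempty open subset of $\mathcal M$.*

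*Proof.* The function $h(z)-g(z')$ does not vanish on $\mathbb T^2$, so $\operatorname{wind}(h-g)=\alpha+\beta=0$. In the first case, Lemma 2.1 gives an invertible $S\in\mathcal{CQT}_2$ with symbol $\begin{bmatrix}z&z^{-1}\\zg&z^{-1}h\end{bmatrix}$. Put
$$K_1=S\operatorname{diag}(T(g),T(h))S^{-1}\in\mathcal K.$$
The range of $\Pi(K_1)$ is $S(\ell^1\oplus0)$, so $\iota(\Pi(K_1))=\operatorname{ind}S_{11}=1$.

Use Lemma 4.6 for $T(g)$, and the uniform invertibility of $x-T(h)$ on $\overline{D_g}\cap\mathbb C$. We obtain $\gamma>0$ with
$$\|y^T(x-S^{-1}K_1S)\|_1\ge\gamma\|y\|_\infty,\qquad x\in\overline{D_g}\cap\mathbb C.$$
Since $\|y^TE\|_1\le\|y\|_\infty\|E\|_{\mathcal F}$, every $K\in\mathcal K$ near $K_1$ has no left eigenvector with eigenvalue in $D_g$. It also has $\iota(\Pi(K))=1$.

Choose such a $K$ with $K_{12}$ invertible and conjugate as in (5). Both properties then hold on an open set containing a companion matrix. A left null vector $y$ of $P(x)$ would give the left eigenvector $(y^T(xI+B),\,y^T)$ of the companion matrix. So Lemmas 4.1 and 4.3 exclude a lift.

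In the second case, exchange $z$ and $z^{-1}$ in the symbol of $S$, which gives $\iota=-1$. Lemma 4.6 applied to $T(h)^T$ then excludes right eigenvectors with eigenvalue in $D_h$. ∎

### 4.4. General leading coefficient

**Proposition 4.8.** *Let the leading coefficient be arbitrary. Under the assumptions of Proposition 4.5 on $n$, the set $\mathcal L(g)$ contains a large subset of $\mathcal E_n(\Gamma)$. Under those of Proposition 4.7, its complement in $\mathcal E$ has nonempty interior.*

*Proof.* Fix $x_0\notin\Gamma$ close to $\Gamma$, and put $t=1/(x_0-x)$. On the open dense set where $P(x_0)$ is invertible, define the monic polynomial
$$\tilde P(t)=t^2P(x_0)^{-1}P(x_0-1/t).$$
The map $P\mapsto(P(x_0),\tilde P)$ is a homeomorphism onto a product, so $P\mapsto\tilde P$ is a continuous open surjection. The new roots are $\tilde g=1/(x_0-g)$ and $\tilde h=a/q(\cdot,x_0)$, and
$$t-\tilde g=\frac{t\,(x-g)}{x_0-g},\qquad t-\tilde h=\frac{t\,q(\cdot,x)}{q(\cdot,x_0)}.$$
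Thus the change of variable preserves the winding functions, and it also preserves the stationary points.

It preserves the index as well. Indeed, $\det(\tilde P\tilde P_0^{-1})$ is a constant multiple of $\det(PP_0^{-1})$. The polynomial $\tilde P_0$ has the lift $(x_0-T(g))^{-1}$, with left factor similar to $t\,Q_0(x_0)^{-1}Q_0(x)$. So $\tilde P_0$ has index zero by Lemma 4.1.

If $X$ is a lift for $P$, then $x_0-X$ is injective by (3) and has index zero. Direct substitution shows that $Y=(x_0-X)^{-1}$ is a lift for $\tilde P$. This proves the second claim.

Conversely, an injective lift $Y$ for $\tilde P$ is invertible, since it has index zero, and it gives the lift $X=x_0-Y^{-1}$. If $\infty\in D_h$, Proposition 4.5 with $t_0=0$ provides an injective $Y$. If $\infty\in D_g$, then $\operatorname{wind}a=\alpha=0$, so $A$ is invertible on an open dense set. There $\tilde P(0)=P(x_0)^{-1}A$ is invertible, and every lift $Y$ is injective by (3). ∎

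### 4.5. Nonzero winding numbers

**Proposition 4.9.** *If $\alpha\ge0\ge\beta$ and $(\alpha,\beta)\ne(0,0)$, then $\mathcal L(g)$ is large.*

*Proof.* Let $\hat{\mathcal E}$ be the space of equations with symbol $z^{-\alpha}p$. It has the same root curves, with winding numbers $(0,\beta)$. Deleting the first $\alpha$ rows, $\hat P\mapsto U^\alpha\hat P$, is a continuous open surjection $\hat{\mathcal E}\to\mathcal E$. A lift for $\hat P$ is a lift for $U^\alpha\hat P$.

*Case $\alpha>0$, $\beta=0$.* By Proposition 4.8, it suffices to show that a dense set of $P\in\mathcal E$ can be completed, by adding $\alpha$ rows, to an equation of index zero.

By Lemma 3.1 and Baire's theorem, we may assume that $P$ is injective at one point of $\Gamma_g$ and at one point of $\Gamma_h$. By Lemma 2.1 applied to $Z^\alpha P$, we may also assume that $P$ has a right inverse $R\in\mathcal{CQT}$ at one point of a contour. The analytic Fredholm theorem, applied to $P(x)R$, gives a nearby contour $\Gamma$ on which $P(x)$ is surjective. Complex vector bundles over a circle are trivial. So there is a continuous family of injections $N(x):\mathbb C^\alpha\to\ell^1$, $x\in\Gamma$, with range $\ker P(x)$.

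We claim that the functions $(r_0+xr_1)^TN(x)$, with $r_0,r_1\in\ell^1$, are dense among the continuous row functions on $\Gamma$. Let $\mu$ be a $\mathbb C^\alpha$-valued measure annihilating them. Then $\int N\,d\mu=\int xN\,d\mu=0$. For $\xi\notin\Gamma$, the vector $F(\xi)=\int N(x)\,d\mu(x)/(x-\xi)$ satisfies
$$P(\xi)F(\xi)=-\int\big(A(x+\xi)+B\big)N(x)\,d\mu(x)=0.$$
If $F$ were not identically zero on $D_g$, its first nonzero Taylor coefficient at the chosen point of $\Gamma_g$ would be a null vector of $P$ there. The same argument applies on $D_h$, also when the chosen point is $\infty$. So $F=0$ off $\Gamma$. A measure whose Cauchy transform vanishes almost everywhere is zero. Hence $N\,d\mu=0$ and $\mu=0$, which proves the claim.

Let $r(x)$ consist of $\alpha$ rows of the form $(r_0+xr_1)^T$. Let $P_r\in\hat{\mathcal E}$ be obtained by placing them on top of $P$. Then $P_r(x)$ is invertible exactly when $r(x)N(x)$ is. For two choices $r,\hat r$ with this property,
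$$\det(P_rP_{\hat r}^{-1})=\det(rN)/\det(\hat rN).$$
By the claim, $\det(rN)$ can have any winding number on $\Gamma$. Hence $\nu_\Gamma(P_r)=0$ for a suitable $r$.

*Case $\beta<0$.* Passing to $\hat{\mathcal E}$, we may assume $\alpha=0$. Since $i_g(\infty)=0$, we have $\infty\in D_g$. So $a$ has no zeros and has winding number zero. The map $P\mapsto A^{-1}P$ is a continuous open surjection from an open dense set onto the monic equations with symbol $p/a$, and it preserves lifts. Thus largeness for general equations and for monic equations are equivalent.

For monic equations,
$$P(x)=(x-H)(x-X)\iff P(x)^T=(x-X^T)(x-H^T).$$
So $g$ lifts for $P$ if and only if $h(1/z)$ lifts for $P^T$. The winding numbers of the latter problem are $(-\beta,0)$, and the first case applies. ∎

## 5. Solvability for generic corrections

**Theorem 5.1.** *Let $a,b,c\in\mathcal W_1$, and let $g\in\mathcal W_1$ be a root of (2).*

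1. *If the root curves meet, or if they are disjoint and $\alpha<0$ or $\beta>0$, then $\mathcal L(g)$ is meagre.*
2. *If they are disjoint, $\alpha\ge0\ge\beta$ and $(\alpha,\beta)\ne(0,0)$, then $\mathcal L(g)$ contains an open dense set.*
3. *If they are disjoint and $\alpha=\beta=0$, then $\mathcal L(g)$ has nonempty interior. It contains an open dense set if (L) and (R) both hold. If $g$ and $h$ have no stationary points and one of (L), (R) fails, then its complement also has nonempty interior.*

*Proof.* Parts 1 and 2 are Propositions 3.2 and 4.9. Part 3 follows from Proposition 4.8, since $P_0\in\mathcal E_0(\Gamma)$ and the sets $\mathcal E_n(\Gamma)$ have dense union. ∎

If we ask only for some solution of a monic equation, the winding numbers disappear from the answer.

**Theorem 5.2.** *Let $b,c$ be analytic in a neighbourhood of $\mathbb T$, for instance Laurent polynomials, and put*
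$$\Sigma=\{x\in\mathbb C:\ x^2+b(z)x+c(z)=0\text{ for some }z\in\mathbb T\}.$$
*Consider the pairs $(E_B,E_C)\in\mathcal F^2$ for which*
$$X^2+(T(b)+E_B)X+T(c)+E_C=0$$
*has a solution in $\mathcal{CQT}$. If $\Sigma$ is disconnected, these pairs contain an open dense set. If $\Sigma$ is connected, they form a meagre set.*

*Proof.* Let $\Sigma$ be connected. If $p(\zeta,\cdot)$ has a double zero $x_0$ for some $\zeta\in\mathbb T$, then every solvable equation satisfies (4) with this $x_0$ and with $\omega=\zeta$. Otherwise there are at most two continuous roots, and their curves meet because their union is $\Sigma$. In both cases the proof of Proposition 3.2, which perturbs only $C$, gives meagreness.

Let $\Sigma$ be the disjoint union of two nonempty compact sets. The number of zeros of $p(z,\cdot)$ in each is continuous in $z$, hence equal to 1. We obtain analytic roots $g,h$ with disjoint curves. Exchanging $g$ and $h$ exchanges $\alpha$ and $\beta$.

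The point $\infty$ lies in $D_g$ or $D_h$, and both winding functions vanish there, so $\alpha\beta=0$. If $(\alpha,\beta)\ne(0,0)$, then Proposition 4.9 applies to one of the two roots. Its conclusion passes to monic equations through the map $P\mapsto A^{-1}P$.

Let $\alpha=\beta=0$. Take $P$ invertible on a contour, and let $n_g,n_h$ be its indices for the two roots. With $\Pi$ the Riesz idempotent for $D_g$, consider the block matrix with columns
$$\Pi\begin{bmatrix}I\\T(g)\end{bmatrix},\qquad(I-\Pi)\begin{bmatrix}I\\T(h)\end{bmatrix}.$$
Its index is $\operatorname{wind}(h-g)=0$. It is also the direct sum of two maps, into $\operatorname{ran}\Pi$ and $\operatorname{ran}(I-\Pi)$, each of which is a right parametrix for $J$. By Lemma 4.3 their indices are $-n_g$ and $-n_h$. Thus $n_g+n_h=0$, and we may name the roots so that $n_g\ge0$.

If $n_g=0$ or (L) holds, Proposition 4.5 applies to $g$. If $n_g>0$ and $i_g$ takes a positive value, then $n_h<0$ and condition (R) holds for the root $h$. So Proposition 4.5 applies to $h$.

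It remains to exclude an analytic $g$ with $i_g\equiv0$ and no stationary point. Let $\psi:\mathbb R\to\mathbb C$ be the arclength parametrization of such a curve, which is analytic. Two regular analytic arcs either meet in finitely many points or overlap. An overlap gives $\psi(s)=\psi(s_0\pm s)$ on an interval, and hence for all $s$. The minus sign would force $\psi'(s_0/2)=0$. So, away from finitely many points, the curve is locally an arc traversed in only one direction. The function $i_g$ jumps across this arc, a contradiction. ∎

**Remark 5.3.** Which root lifts can depend on the corrections. For $g=z$ and $h=z+3$, Proposition 4.7 gives one open set of monic equations where $g$ does not lift, and another where $h$ does not. By Theorem 5.2, one of them lifts on an open dense set.

**Remark 5.4.** Invertible Hilbert space operators without square roots are classical [13]. In $\mathcal{CQT}$ their absence can be typical. Let $g=\exp(\mathrm i(z+z^{-1}))$. Then $T(g^2)$ is invertible, but the curves of $g$ and $-g$ meet. By Remark 3.3, $T(g^2)+E$ has a square root in $\mathcal{CQT}$ only for a meagre set of $E\in\mathcal F$.

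## 6. An application to QBD processes

The test problems of [3] are two-node Jackson networks [14]. Let $\lambda_1,\lambda_2\ge0$ be the arrival rates, $\mu_1,\mu_2>0$ the service rates, and $\theta_1,\theta_2\in[0,1]$ the routing probabilities. Put $\sigma=\lambda_1+\lambda_2+\mu_1+\mu_2$. Then $P(x)=A_1x^2+A_0x+A_{-1}$, with
$$A_{-1}=\mu_2\big((1-\theta_2)I+\theta_2U\big),\qquad A_1=\lambda_2I+\theta_1\mu_1Z,$$
$$A_0=\lambda_1U+(1-\theta_1)\mu_1Z-\sigma I+\mu_1e_1e_1^T.$$
We assume stability:

$$\lambda_1+\theta_2\lambda_2<(1-\theta_1\theta_2)\mu_1,\qquad\lambda_2+\theta_1\lambda_1<(1-\theta_1\theta_2)\mu_2. \tag{6}$$

Let $\Lambda=\lambda_2+\theta_1\mu_1$, and assume $0<\Lambda\ne\mu_2$; the level drift is $\Lambda-\mu_2$. For $r$ strictly between 1 and $\mu_2/\Lambda$, we have
$$|b|r\ge(\Lambda+\mu_2)r>\Lambda r^2+\mu_2\ge|a|r^2+|c|\quad\text{on }\mathbb T.$$
By Rouché's theorem, the circle $|x|=r$ is a contour, and the inner root $g$ is analytic with $|g|\le\min(1,\mu_2/\Lambda)$. Since $\operatorname{Re}b<0$, we have $\alpha=\beta=0$.

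**Lemma 6.1.** *Under (6), $P(x)$ has no right null vector for $1\le|x|<\infty$.*

*Proof.* Let $P(x)u=0$ with $u\in\ell^1$. Put
$$s=\lambda_1+\theta_2\mu_2/x,\qquad\tau=1-\theta_1+\theta_1x,\qquad m=\lambda_2x+(1-\theta_2)\mu_2/x-\sigma.$$
Define $d_1=0$ and $d_i=\tau u_{i-1}-u_i$ for $i\geq2$. The equations read $su_{i+1}+(m+\mu_1)u_i+\mu_1d_i=0$ for $i\ge1$. Combining consecutive equations gives
$$sd_{i+1}+md_i+\mu_1\tau d_{i-1}=0,\qquad i\ge2.$$

Suppose that $d\ne0$. If $\tau=0$, then $x<0$ and $m<0$, so $m$ and $\tau$ are not both zero. Since $d_1=0$, this forces $s\ne0$ and $d_2\ne0$. As $d\in\ell^1$, both zeros of $sz^2+mz+\mu_1\tau$ lie in the open unit disk. Hence
$$\mu_1|\tau|<|s|,\qquad|m|<|s|+\mu_1|\tau|.$$
Using $|m|\ge-\operatorname{Re}m$, the second inequality gives

$$\mu_2(1-1/|x|)<\lambda_2(\operatorname{Re}x-1)+\mu_1(|\tau|-1). \tag{7}$$

The right side is at most $\Lambda(|x|-1)$, so $|x|>1$ and $\mu_2/|x|<\Lambda$. The first inequality and (6) now give $\mu_1|\tau|<\lambda_1+\theta_2\Lambda<\mu_1$. Thus $|\tau|<1$, which implies $\operatorname{Re}x<1$. The right side of (7) is then negative, a contradiction.

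Therefore $d=0$ and $u_i=\tau^{i-1}u_1$. If $u_1\ne0$, the first equation becomes
$$0=s\tau+m+\mu_1=(x-1)\big(\lambda_2+\theta_1\lambda_1-(1-\theta_1\theta_2)\mu_2/x\big).$$
So $x$ is real and $x\ge1$. Then $\tau\ge1$, contradicting $u\in\ell^1$. ∎

**Theorem 6.2.** *Assume (6) and $\Lambda>0$. If $\Lambda<\mu_2$, then $g$ has exactly one lift, namely $G$. If $\Lambda>\mu_2$, then $g$ has no lift.*

*Proof.* By (3) and Lemma 6.1, a lift $X$ has no eigenvalue with $|x|\ge1$. Since $x-X$ has index zero for $|x|>\max|g|$, the spectral radius of $X$ in $\mathcal{CQT}$ is at most 1. It is less than 1 if $\Lambda>\mu_2$.

Let $\Lambda>\mu_2$, and let $\mathbf 1$ be the vector of ones. The function $(n,i)\mapsto(X^n\mathbf 1)_i$ is bounded, harmonic for the process on the levels $n\ge1$, and equal to 1 on level 0. By stability, level 0 is reached almost surely. So the function is identically 1, contradicting $\|X^n\|\to0$.

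Let $\Lambda<\mu_2$ and $1<r<\mu_2/\Lambda$. The row sums of $rA_1+A_0+r^{-1}A_{-1}$ are negative and bounded away from zero. This diagonal dominance gives the following maximum principle. Suppose that $(f_n)_{n\in\mathbb Z}$ satisfies $\sup_nr^{-n}\|f_n\|_\infty<\infty$, and that for each $n$ either $f_n=0$ or
$$A_1f_{n+1}+A_0f_n+A_{-1}f_{n-1}=0.$$
Then $f_n=0$ for all $n$. Applying this to the columns of $X^n-G^n$ for $n\geq0$, extended by zero, shows that any lift equals $G$.

For existence we use the classical Laurent coefficient formula for $G$ [2]. The maximum principle, with $f_n=x^nu$, shows that $P(x)$ is injective, hence invertible, for $|x|=r$. The matrices
$$H_n=\frac1{2\pi\mathrm i}\int_{|x|=r}x^nP(x)^{-1}dx\in\mathcal{CQT}$$
satisfy $\|H_n\|=O(r^n)$ and $A_1H_{n+1}+A_0H_n+A_{-1}H_{n-1}=\delta_{n0}I$. The maximum principle gives $H_1=GH_0$, and also shows that $H_0$ is injective.

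For $n\ge0$ the symbol of $H_n$ is $g^n/q(z,g(z))$. The denominator is homotopic to $q(z,0)$ through nonvanishing functions, so its winding number is $\alpha=0$. Hence $H_0$ is invertible, and $G=H_1H_0^{-1}$ is a lift. ∎

Cases 2, 6 and 10 of the test set in [3] have $\Lambda>\mu_2$, and the other seven have $\Lambda<\mu_2$. It is known that $G$ is not quasi-Toeplitz in the former cases [5, 7]. Theorem 6.2 shows that no other matrix of $\mathcal{CQT}$ with symbol $g$ solves those equations either.

**Example 6.3.** Uniqueness fails for other QBD processes, even among nonnegative matrices. Let $\mu>\lambda>0$ and
$$A_{-1}=\mu(Z+e_1e_1^T),\qquad A_0=-(\lambda+\mu)I,\qquad A_1=\lambda U.$$
Here $g=z^{-1}$, $G=Z+e_1e_1^T$, and both (L) and (R) hold. For $0<\theta<1$ put $u=(\theta^{i-1})_{i\ge1}$. Using $UG=I$, $e_1^TG=e_1^T$ and $Uu=\theta u$, one checks that
$$G+\Big(\frac\mu{\lambda\theta}-1\Big)ue_1^T$$
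is a nonnegative lift of $g$. So a zero residual, the correct symbol and nonnegativity together do not identify $G$.

## 7. Conclusion

We have studied when a root of the scalar equation lifts to a solution in $\mathcal{CQT}$ for generic corrections. The criterion involves only the two root curves, and it is complete when they have no stationary points. For monic equations with analytic symbols, generic solvability is equivalent to disconnectedness of the set of scalar roots. Convergence of the symbols in Cyclic Reduction therefore does not imply that a corresponding matrix solution exists in $\mathcal{CQT}$.

Two questions are not settled here. One is the exact criterion in Theorem 5.1(3) for curves with stationary points. The other is to decide, in the meagre cases, whether an individual equation with finitely supported corrections has a lift.
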